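# A SHORT CONVERGENCE PROOF FOR THE REDUCED BLOCK SUCCESSIVE OVERRELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottle and Pang introduced a reduced block successive overrelaxation method for feasible, symmetric, positive semi-definite linear complementarity problems in which all nonzero recession directions of the solution set have the same support. They showed that the method either stops at a solution or has one as an accumulation point. This paper proves their theorem directly. One expansion of a quadratic function and one normalization argument show that the iterates are bounded and that every accumulation point is a solution. The same proof gives their extension to solvable convex quadratic programs over products of polyhedra, under the corresponding support assumption. A supplementary argument based on Hoffman's bound shows that, under the same assumptions, the reduction at the end of each iteration can be omitted if the reductions within blocks are kept.

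**Key Words:** Block successive overrelaxation, linear complementarity problem, convex quadratic programming, singular diagonal blocks, unbounded level sets.

## 1. Introduction

This paper concerns the Reduced Block Successive Overrelaxation (BSOR) Algorithm of Cottle and Pang [2], a modification of the method of [1]. It is designed for the linear complementarity problem (LCP) of finding $y\in R^N$ with

$$v(y):=f+FAc+FAF'y\ge 0,\qquad y\ge 0,\qquad v(y)'y=0. \tag{1}$$

In Sections 2–4 we make the three assumptions of [2]:

(A1) $A$ is a symmetric positive semi-definite matrix of order $p$;

(A2) the system $FAx\le f$ is consistent;

(A3) all solutions, if there are any, of the system

$$AF'y=0,\qquad f'y=0,\qquad 0\ne y\ge 0 \tag{2}$$

have the same support $\alpha$.

The main theorem of [2] says that the algorithm either stops at a solution of (1) or generates a sequence having a solution as an accumulation point. There are two obstacles. The associated quadratic function may have unbounded level sets. Also, the diagonal blocks of $FAF'$ may be singular, so that the steps need not tend to zero. The proof in [2] writes an iteration as a composition of point-to-set maps, shows that the component maps are closed and bounded, and invokes Zangwill's convergence theorem [14]. Its preparations use conjugate functions and theorems of the alternative.

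Our proof follows the *slack vectors of the subproblems*. Those met during an iteration from $y$ form a vector $w\ge0$, and the decrease of the objective controls both $w'y$ and $w-v(y)$. Thus $y$ itself nearly satisfies (1), and we can pass to the limit. No limits of subproblem solutions, intermediate points or relaxation parameters are taken. This removes all the closedness and boundedness results for the component maps, along with Zangwill's theorem. Beyond linear algebra and elementary compactness, Sections 2–4 use only the closedness of finitely generated cones.

The ingredients have precedents. The expansion in Section 3 is a quantitative form of the calculation in [1, Theorem 1] and [2, Lemma 4.1], which [2] uses to obtain strict descent. The normalization in Section 4 is the device of [2, Proposition 3.1]. Arguing directly from descent to accumulation points is classical; see Mangasarian [9]. For singular blocks, the closest later work is that of Hong, Wang, Razaviyayn and Luo [6] and Sun and Hong [12, Section 3]. In particular, [12] measures the steps in the same seminorm as we do and uses it to compare gradients within an iteration. These analyses treat unrelaxed block minimization with bounded level sets, and they continue with an estimate of the optimality gap and a recursion for it. We keep the first-order term that is discarded in [12, Lemma 3.1]. It is the complementarity gap $w'y$, so the main theorem needs neither of those two further steps. A first-order term is also kept in the energy identity of Park [11, (3.13)], where the local problems are assumed to be coercive.

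Two other lines of work should be mentioned. Grippo and Sciandrone [4] and Tseng [13] allow nonunique block minimizers for pseudoconvex functions with compact level sets, without relaxation. Luo and Tseng [7] and De Pierro and Iusem [3] prove convergence of the whole sequence for classes of splitting methods, without (A3). Their theorems do not cover the present algorithm, for which that conclusion can fail (see Section 6).

## 2. Preliminary discussion

Fix $x$ as in (A2), and put

$$s=f-FAx\ge0,\qquad G=A^{1/2}F',\qquad h=A^{1/2}(x+c).$$

The function

$$\psi(y)=s'y+\tfrac12\|Gy+h\|^2 \tag{3}$$

has gradient $s+G'h+G'Gy=v(y)$. Up to a constant, it is the objective used in [2]. The advantage of the form (3) is that both terms are nonnegative when $y\ge0$.

Since $AF'y=0$ if and only if $Gy=0$, and since $f'y=s'y+x'AF'y$, the system (2) is equivalent to

$$Gy=0,\qquad s'y=0,\qquad 0\neq y\ge0. \tag{4}$$

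Hence $\psi$ and $v$ are invariant under translation along a solution of (2).

The following fact ensures that the subproblems of the algorithm can be solved.

**Proposition 2.1.** *The function $\psi$ attains its minimum over $y\ge0$. This remains true when some components of $y$ are fixed at nonnegative values.*

*Proof.* The pair $(s'y,\,Gy+h)$ ranges over a translate of a finitely generated cone. This is a nonempty closed subset of $R_+\times R^p$, where the function $(t,u)\mapsto t+\frac12\|u\|^2$ has compact level sets. $\square$

## 3. Descent in the component steps

Partition the variables into $m$ blocks, and the columns of $G$ accordingly into $G_1,\dots,G_m$. The subscripts $i$ and $l$ refer to blocks, and $j$ to single components. Fix $\omega^*\in(0,2)$.

A *sweep* from $y\ge0$ starts at $z^0=y$ and performs two operations for each $i=1,\dots,m$ in turn.

*Subproblem.* Choose any $\hat y_i$ satisfying

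$$\hat y_i\ge0,\qquad w_i:=v_i(z^{i-1}+d^i)\ge0,\qquad w_i'\hat y_i=0, \tag{5}$$

where $d^i\in R^N$ has $i$-th block $\hat y_i-y_i$ and is zero elsewhere.

*Relaxation.* Set $z^i=z^{i-1}+\omega_id^i$, with any $\omega_i$ such that $\min\{\omega^*,1\}\le\omega_i\le\omega^*$ and $z^i\ge0$.

The $i$-th block of $z^{i-1}$ is still $y_i$, so $z^{i-1}+d^i$ is $z^{i-1}$ with that block replaced by $\hat y_i$. Thus (5) is the optimality condition for minimizing $\psi$ over the $i$-th block, and it is solvable by Proposition 2.1. The value $\omega_i=\min\{\omega^*,1\}$ is always admissible. With $\varepsilon=\min\{\omega^*,2-\omega^*\}\in(0,1]$, every admissible value satisfies

$$\varepsilon\le\omega_i\le2-\varepsilon .$$

Write $w=(w_1,\dots,w_m)$, $\hat y=(\hat y_1,\dots,\hat y_m)$ and $\sigma=w'(y-\hat y)$. By (5),

$$w\ge0,\qquad \sigma=w'y\ge0 .$$

**Proposition 3.1.** *Every sweep satisfies*

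$$\psi(y)-\psi(z^m)\ \ge\ \varepsilon\sigma+\frac{\varepsilon}{2}\sum_{i=1}^m\|Gd^i\|^2, \tag{6}$$

$$\|w_i-v_i(y)\|\ \le\ 2\|G_i\|\sum_{l\le i}\|Gd^l\|\qquad(i=1,\dots,m). \tag{7}$$

*Proof.* Let $\sigma_i=w_i'(y_i-\hat y_i)$, which is nonnegative by (5). At the point $z^{i-1}+d^i$, the derivative of $\psi$ along $d^i$ is $-\sigma_i$. Therefore

$$\psi(z^{i-1}+td^i)=\psi(z^{i-1}+d^i)+(1-t)\sigma_i+\tfrac12(1-t)^2\|Gd^i\|^2 .$$

Subtracting the value at $t=\omega_i$ from the value at $t=0$ gives

$$\psi(z^{i-1})-\psi(z^i)=\omega_i\sigma_i+\tfrac12\omega_i(2-\omega_i)\|Gd^i\|^2 .$$

Both $\omega_i$ and $\omega_i(2-\omega_i)$ are at least $\varepsilon$, so summing over $i$ yields (6). Since $v$ is affine with linear part $G'G$,

$$w_i-v_i(y)=G_i'\Big(Gd^i+\sum_{l<i}\omega_l\,Gd^l\Big),$$

and (7) follows. $\square$

## 4. The Reduced BSOR Algorithm

Suppose that (2) has a solution $y^*$. Call $y\ge0$ *reduced* if $y_j=0$ for some $j\in\alpha$, and define

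$$\mathcal R(y)=y-\rho y^*,\qquad \rho=\min_{j\in\alpha}\,y_j/y_j^* .$$

If (2) has no solution, call every $y\ge0$ reduced and let $\mathcal R$ be the identity. In either case $\mathcal R(y)$ is nonnegative and reduced, and $\psi$ and $v$ take the same values at $\mathcal R(y)$ as at $y$.

The algorithm starts at any $y^0\ge0$. If $y^k$ solves (1), it stops. Otherwise it performs a sweep from $y^k$ and then the *complete reduction* $y^{k+1}=\mathcal R(z^m)$.

The algorithm also makes *block reductions*. If (2) has a solution vanishing outside block $i$, then $\hat y_i$ is reduced along that solution before the relaxation. The result still satisfies (5), so this is one of the choices already allowed in a sweep.

The next result contains [2, Theorem 4.1].

**Theorem 4.1.** *Assume (A1)–(A3), and let $0<\omega^*<2$ and $y^0\ge0$. Either the Reduced BSOR Algorithm stops at a solution of (1), or it generates a bounded sequence all of whose accumulation points solve (1). This holds with or without the block reductions.*

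One lemma is needed.

**Lemma 4.1.** *A set of reduced vectors on which $\psi$ is bounded above is bounded.*

*Proof.* Both terms of (3) are nonnegative, so $s'y$ and $Gy$ are bounded on the set. If the set is unbounded, it contains vectors $a^k$ with $\|a^k\|\to\infty$ and $a^k/\|a^k\|\to u$ for some $u$. Then $u$ solves (4), and (A3) gives $u_j>0$ for all $j\in\alpha$. For large $k$ it follows that $a^k_j>0$ for all $j\in\alpha$, so $a^k$ is not reduced. This is a contradiction. $\square$

*Proof of Theorem 4.1.* Suppose that the algorithm does not stop, and mark the quantities in the sweep from $y^k$ with a superscript $k$. Since $\mathcal R$ preserves $\psi$, inequality (6) shows that the nonnegative numbers $\psi(y^k)$ are nonincreasing. The vectors $y^k$ are reduced for $k\ge1$, so they are bounded by Lemma 4.1.

Moreover, $\psi(y^k)-\psi(y^{k+1})\to0$. Hence (6) and (7) give

$$(w^k)'y^k\to0,\qquad w^k-v(y^k)\to0 .$$

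If $y^k\to\bar y$ along a subsequence, then $w^k\to v(\bar y)$ along that subsequence. As $y^k\ge0$ and $w^k\ge0$, we obtain $\bar y\ge0$, $v(\bar y)\ge0$ and $v(\bar y)'\bar y=0$. $\square$

*Remark.* In [2] the complete reduction is specified as a map into the reduced vectors, as it is here. However, the vector $y^*$ written there is assembled from solutions of (2) supported in single blocks. It is therefore zero when $\alpha$ meets more than one block. If that formula is taken literally, no complete reduction occurs in this case. Theorem 5.2 shows that the conclusion holds under that reading too.

## 5. An extension

As in [2, Section 5], consider the program

$$\text{minimize }\ \psi(y)=q'y+\tfrac12y'My\quad\text{ subject to }\ y\in Y=Y_1\times\dots\times Y_m . \tag{8}$$

Here $M$ is symmetric and positive semi-definite, and $Y=\{y: By\le b,\ Ey=g\}$ with $B$ and $E$ block diagonal. We assume that (8) has an optimal solution. Write $M=G'G$, $v(y)=q+My$, and

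$$C=\{u:\ Bu\le0,\ Eu=0,\ Gu=0,\ q'u=0\}.$$

The support assumption becomes:

(A4) if $C\neq\{0\}$, there is a nonempty set $\alpha$ such that $\{j:(Bu)_j<0\}=\alpha$ for all $u\in C\setminus\{0\}$.

By Section 2, the LCP (1) under (A1)–(A3) is the special case with $B=-I$, $b=0$ and no equations.

If $C\ne\{0\}$, call $y\in Y$ reduced when $(By)_j=b_j$ for some $j\in\alpha$. Choose $u^*\in C\setminus\{0\}$ and set

$$\mathcal R(y)=y-\rho u^*,\qquad \rho=\min_{j\in\alpha}\,(By-b)_j/(Bu^*)_j .$$

If $C=\{0\}$, every $y\in Y$ is reduced and $\mathcal R$ is the identity. Again $\mathcal R(y)$ is feasible and reduced, and $\mathcal R$ preserves $\psi$ and $v$. Whenever $C$ contains a nonzero vector vanishing outside block $i$, the block reduction moves $\hat y_i$ along that vector by the same formula.

In a sweep, the requirement $z^i\ge0$ becomes $z^i\in Y$, and $\hat y_i$ minimizes $\psi$ over the $i$-th block. With $w_i$ defined as before, (5) is replaced by

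$$\hat y_i\in Y_i,\qquad w_i'(u_i-\hat y_i)\ge0\quad\text{for all }u_i\in Y_i . \tag{9}$$

Such a point exists by the Frank–Wolfe theorem [15]: a quadratic function bounded below on a nonempty polyhedron attains its infimum there. The algorithm stops when $y^k$ is optimal.

Proposition 3.1 remains valid. Its proof used (5) only to obtain $\sigma_i\ge0$, which also follows from (9). In addition, (9) gives

$$w'(y-u)\le\sigma\qquad\text{for all }u\in Y. \tag{10}$$

The next result contains [2, Theorem 5.1].

**Theorem 5.1.** *Suppose that (8) has an optimal solution and that (A4) holds. Let $0<\omega^*<2$ and $y^0\in Y$. With or without the block reductions, the Reduced BSOR Algorithm either stops at an optimal solution or generates a bounded sequence all of whose accumulation points are optimal.*

The normalization argument now takes the following form.

**Lemma 5.1.** *Under these hypotheses, let $a^k\in Y$ satisfy $\psi(a^k)\le\lambda$, $\|a^k\|\to\infty$ and $a^k/\|a^k\|\to u$. Then $u\in C\setminus\{0\}$, and $a^k$ is not reduced when $k$ is large.*

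*Proof.* Dividing the constraints by $\|a^k\|$ and passing to the limit gives $Bu\le0$ and $Eu=0$. Dividing $\psi(a^k)\le\lambda$ by $\|a^k\|^2$ gives $Gu=0$, and $q'a^k\le\lambda$ gives $q'u\le0$. The ray $y^0+tu$, $t\ge0$, is feasible, so $\psi(y^0+tu)=\psi(y^0)+tq'u$ is bounded below. Hence $q'u=0$ and $u\in C\setminus\{0\}$. By (A4), $(Ba^k)_j\to-\infty$ for every $j\in\alpha$. $\square$

*Proof of Theorem 5.1.* Suppose that the algorithm does not stop. The values $\psi(y^k)$ are nonincreasing and bounded below. The iterates are reduced for $k\ge1$, hence bounded by Lemma 5.1. By (6) and (7), $\sigma^k\to0$ and $w^k-v(y^k)\to0$. At an accumulation point $\bar y$, inequality (10) therefore gives $v(\bar y)'(\bar y-u)\le0$ for all $u\in Y$. Thus $\bar y$ is optimal. $\square$

We have seen that the complete reductions suffice. The block reductions also suffice by themselves. For this supplement we use Hoffman's bound [5]: for a fixed consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of its constraint violations. The first half of the proof is a standard passage from an error bound to a linear rate; compare [8] and [10].

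**Theorem 5.2.** *Under the hypotheses of Theorem 4.1 or Theorem 5.1, keep the block reductions but omit the complete reduction, so that $y^{k+1}=z^m$. Then the algorithm either stops at a solution or generates a bounded sequence all of whose accumulation points are solutions.*

*Proof.* It is enough to treat (8) and an infinite sequence. The argument for accumulation points is unchanged, so only boundedness is at issue. All implied constants below are independent of $k$.

Let $\bar y$ be optimal, and put $e_k=\psi(y^k)-\psi(\bar y)>0$ and $\delta_k=e_k-e_{k+1}\in[0,e_k]$. For $y\in Y$,

$$\psi(y)-\psi(\bar y)=v(\bar y)'(y-\bar y)+\tfrac12\|G(y-\bar y)\|^2,$$

and both terms are nonnegative. The optimal set is thus defined within $Y$ by $v(\bar y)'(y-\bar y)=0$ and $G(y-\bar y)=0$. By Hoffman's bound and $e_k\le e_0$, there are optimal points $u^k$ with

$$\|y^k-u^k\|=O(e_k+\sqrt{e_k})=O(\sqrt{e_k}).$$

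By (6) and (7), $\sigma^k=O(\delta_k)$ and $\|v(y^k)-w^k\|=O(\sqrt{\delta_k})$. Convexity and (10) now give

$$e_k\le v(y^k)'(y^k-u^k)\le\sigma^k+\|v(y^k)-w^k\|\,\|y^k-u^k\|=O\big(\sqrt{\delta_ke_k}\big).$$

Hence $e_k\le K\delta_k$ for some $K>1$, that is, $e_{k+1}\le(1-1/K)e_k$. By (6), $\sum_k\|Gd^{i,k}\|<\infty$ for every $i$. Since

$$G_iy_i^{k+1}=G_iy_i^k+\omega_i^k\,Gd^{i,k},\qquad G_i\hat y_i^k=G_iy_i^k+Gd^{i,k},$$

all the sequences $\{G_iy_i^k\}$ and $\{G_i\hat y_i^k\}$ are bounded.

Fix $i$. The vector $\hat y_i^k$ minimizes $q_i'u_i+\frac12\|G_iu_i+r^k\|^2$ over $u_i\in Y_i$, where

$$r^k=\sum_{l<i}G_ly_l^{k+1}+\sum_{l>i}G_ly_l^k$$

is bounded. Comparison with $u_i=y_i^0$ shows that $q_i'\hat y_i^k$ is bounded above. Let $a^k$ be $y^0$ with its $i$-th block replaced by $\hat y_i^k$. Then $a^k\in Y$, and $\psi(a^k)$ is bounded above.

Suppose that $\{a^k\}$ is unbounded. Applied to a subsequence, Lemma 5.1 produces a nonzero vector of $C$ vanishing outside block $i$, and shows that some $a^k$ is not reduced. But the existence of that vector means that the block reduction was applied to every $\hat y_i^k$, so every $a^k$ is reduced. This contradiction shows that $\{\hat y_i^k\}$ is bounded. Finally,

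$$\|y_i^{k+1}\|=\|(1-\omega_i^k)y_i^k+\omega_i^k\hat y_i^k\|\le(1-\varepsilon)\|y_i^k\|+2\|\hat y_i^k\|,$$

so $\{y_i^k\}$ is bounded as well. $\square$

## 6. Concluding remarks

Two examples mark the limits of these results. In both, $N=2$, $m=p=1$, $A=1$, $f=0$ and $\omega^*=\frac12$, and (A1)–(A3) hold.

Although either kind of reduction may be omitted, one cannot omit both. Take $F=(1,-1)'$ and $c=0$. The solutions of (1) are the nonnegative vectors with equal components. Start at $y^0=(1,0)$ and choose $\hat y^k=(k,k)$. Without reductions, the components of $y^k$ differ by $2^{-k}$ and both tend to infinity. The method neither stops nor has an accumulation point.

Even with all reductions, the whole sequence need not converge. Take $F=(1,1)'$ and $c=-1$. Then (2) is inconsistent, and the solutions of (1) are the nonnegative vectors whose components sum to one. Start at $y^0=0$ and let $\hat y^k$ alternate between $(1,0)$ and $(0,1)$. The components of $y^k$ sum to $1-2^{-k}$, so the algorithm never stops. Its iterates accumulate at both $(\frac23,\frac13)$ and $(\frac13,\frac23)$.
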